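\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\X}{\mathbf{X}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\be}{\boldsymbol{\beta}}
\newcommand{\ep}{\boldsymbol{\epsilon}}
\newcommand{\bP}{\bar\Phi}

\begin{document}
\title{The Exact Law of the Noise Variables on the Lasso Path}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Relevant and noise variables are usually interleaved on the Lasso solution path. The theory behind stopping rules based on the covariance test either excludes this or postulates a law for the noise variables. In this paper we derive such a law. Each variable receives a new Q statistic, the probability that a dummy copy of it would have entered the observed path earlier. We prove that the Q statistics of the noise variables are exactly independent and uniform in finite samples, whatever the number and strength of the relevant variables. The result covers random designs of any dimension whose columns are independent given an auxiliary variable, including all Gaussian designs with known nonsingular covariance. It also covers all fixed designs of full column rank with known error variance. It yields bounds on the number of false selections that hold along the whole path, and a stopping rule that controls the false discovery rate. For standard Gaussian designs, the Q statistic lies between one and two times the unadjusted $p$-value of the entering variable. From this we obtain the asymptotic distribution of the position of the last relevant variable.
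\end{abstract}

\section{Introduction}

Let a response $\y\in\mathbb{R}^n$ follow the linear model
\begin{equation}\label{model}
\y=\X\be^*+\ep,\qquad \ep\sim N(0,\sigma^2\I),
\end{equation}
where $\X$ has columns $X_1,\dots,X_p$ and $\ep$ is independent of $\X$. The $s$ variables in $A^*=\{j:\beta_j^*\ne0\}$ are called relevant, and the others are noise variables. The Lasso \citep{Tib96} computes
\[
\hat\be(\lambda)\in\argmin_{\be}\ \tfrac12\|\y-\X\be\|^2+\lambda\|\be\|_1,\qquad\lambda>0.
\]
Write $r(\lambda)=\y-\X\hat\be(\lambda)$ for the residual and $c_j(\lambda)=X_j^\top r(\lambda)$ for the score of variable $j$. This variable enters the path at
\begin{equation}\label{entry}
\ell_j=\sup\{\lambda>0:|c_j(\lambda)|\ge\lambda\},\qquad \sup\emptyset=0.
\end{equation}
The positive entry values $\lambda_1\ge\lambda_2\ge\cdots$ rank the variables as $j_1,j_2,\dots$. The number of noise variables that have entered by $\lambda$ is $V(\lambda)=\#\{j\notin A^*:\ell_j\ge\lambda\}$.

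Much work has gone into deciding where to cut this ranking. \citet{Lock14} introduced the covariance test. \citet{Gsell16} combined its values into Q statistics, which are uniform order statistics if the covariance statistics follow their limiting null law and all relevant variables come first. The exact sequential tests of \citet{TTLT16} and \citet{Fith15} address hypotheses that depend on the current model, for instance that it already contains $A^*$. None of these results gives a law for a noise variable that enters while a relevant one is still missing. This difficulty was recognized at once \citep{Buja14}, and it persists for arbitrarily strong effects \citep{Wain09,Su17,Su18}. Knockoffs \citep{BC15,Cand18} avoid it by fitting an augmented design, which has a different path. For the original Lasso, there are estimates and bounds for the expected number or proportion of false selections \citep{Breh19,Drys19,Luo24}.

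\citet{Jeng18} made the interleaving itself the object of study. They defined the indistinguishable region, which runs from the position $m_0$ just before the first noise variable to the position $m_1$ of the last relevant variable, and they proposed a cut-off called QVS. Their theory is for orthogonal designs. It rests on the assumption that the statistics of the noise variables keep their joint null law however the relevant variables are placed among them. They asked how the region can be characterized for other designs.

We show that, with a different Q statistic, the property behind their assumption is a theorem. It holds in finite samples and needs neither orthogonality nor sparsity. Our results are as follows.
\begin{enumerate}
\item The Q statistics of the noise variables are independent and uniform (Theorem \ref{thm:law}), although every variable that enters changes the path for all later ones.
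\item An observable process bounds $V(\lambda)$ at all $\lambda$ simultaneously. This gives a cut-off with finite-sample control of the false discovery rate (Theorem \ref{thm:fdr}).
\item For standard Gaussian designs, accounting for the entire history of the path costs at most a factor of two over the unadjusted $p$-value. The factor is sharp (Theorem \ref{thm:two}).
\item For the same designs, we find the asymptotic distribution of $m_1$ for general coefficient vectors, in a range where separation fails (Theorem \ref{thm:m1}).
\end{enumerate}

The closest earlier proposal is that of \citet{WM17}. They test a variable by the probability that an independent predictor would enter earlier, approximate it by the unadjusted $p$-value, and check uniformity numerically. That a single Q statistic is uniform is an instance of the conditional randomization test of \citet{Cand18}. What Theorem \ref{thm:law} adds is the joint law. Its proof adapts the idea of sequentially determined statistically equivalent blocks \citep{Tuk47,Fra51}. It uses the fact that a convex program is unaffected by its slack constraints, which is also the basis of scenario optimization \citep{CG18}. \citet{Koka26} use a related sequential conditioning to simulate dummy variables.

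\section{Method and Theory}\label{sec:theory}

We work under either of two conditions. Each specifies a dummy score $\tilde c_j(\lambda)$ for every variable. The dummy is compared with the observed path, and the Lasso is never refitted. Let $\bP=1-\Phi$ denote the standard normal tail.

\medskip\noindent
\textbf{(C1) Random design.} There are an observed variable $W$ and known distributions $\mu_1,\dots,\mu_p$, depending only on $W$, such that given $(W,\y,\X_{A^*})$ the noise columns are independent with $X_j\sim\mu_j$. The dummy score is $\tilde c_j(\lambda)=\tilde X_j^\top r(\lambda)$ with $\tilde X_j\sim\mu_j$.

\medskip
Condition (C1) does not restrict $n$, $p$ or $s$, and it does not require (\ref{model}). Suppose only that $\y$ is independent of the noise columns given $\X_{A^*}$. Then (C1) holds whenever the columns are independent given some $W$ that is generated from $\X$ alone. Here are three examples.
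\begin{itemize}
\item The rows are i.i.d.\ and the predictors are independent, with unknown distributions. Let $W$ record the sorted entries of each column. Then $\mu_j$ is uniform on the rearrangements of $X_j$.
\item The rows are i.i.d.\ $N(0,\Sigma)$ with $\Sigma\succ0$ known. Choose $D=\mathrm{diag}(d_j)$ with $0\prec D\preceq\Sigma$. Let $W=\X-\X\Sigma^{-1}D+Z$, where $Z$ has independent $N(0,D-D\Sigma^{-1}D)$ rows. Then $\X-W$ is independent of $W$ and has $N(0,D)$ rows, so $\mu_j=N(W_j,d_j\I)$.
\item The rows follow a known hidden Markov model. Let $W$ be a draw of the hidden states given $\X$.
\end{itemize}
Standardizing the columns preserves (C1). So does Monte Carlo evaluation: add to $W$, for each $j$, the unordered collection formed by $X_j$ and some independent draws from $\mu_j$, and replace $\mu_j$ by the uniform distribution on that collection.

\medskip\noindent
\textbf{(C2) Fixed design.} Model (\ref{model}) holds, $\sigma>0$ is known, and $G=\X^\top\X$ is nonsingular. Choose $D=\mathrm{diag}(d_j)$ with $0\prec D\preceq G$. Draw $Z\sim N(0,\sigma^2(D-DG^{-1}D))$, and set $\eta=DG^{-1}\X^\top\y+Z$ and $W=\X^\top\y-\eta$. The dummy score is $\tilde c_j(\lambda)=c_j(\lambda)-\eta_j+\tilde\eta_j$ with $\tilde\eta_j\sim\mu_j=N(0,\sigma^2d_j)$.

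\medskip
This is the whitening device of \citet{LF21}. Since $\mathrm{Cov}(\eta)=\mathrm{Cov}(\X^\top\y,\eta)=\sigma^2D$, the vector $\eta\sim N(D\be^*,\sigma^2D)$ is independent of $W$.

Define $\tilde\ell_j$ by (\ref{entry}) with $\tilde c_j$ in place of $c_j$. Let $P^*$ denote probability over the dummy with everything else held fixed, and let $U_1,\dots,U_p$ be independent uniform variables. We define
\begin{equation}\label{Q}
F_j(\lambda)=P^*(\tilde\ell_j\ge\lambda),\qquad
Q_j=P^*(\tilde\ell_j>\ell_j)+U_j\,P^*(\tilde\ell_j=\ell_j).
\end{equation}
The last term handles discrete designs and variables that never enter. Under (C2),
\[
F_j(\lambda)=\bP\Big(\frac{\eta_j+w_j^+}{\sigma\sqrt{d_j}}\Big)+\Phi\Big(\frac{\eta_j-w_j^-}{\sigma\sqrt{d_j}}\Big),
\qquad w_j^\pm=\min_{\lambda'\ge\lambda}\{\lambda'\mp c_j(\lambda')\}.
\]
For an orthonormal design with $D=\I$, this gives the usual $p$-value $Q_j=2\bP(\ell_j/\sigma)$. Our main result says that the joint null law of the orthonormal case holds in general.

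\begin{theorem}\label{thm:law}
Under (C1) or (C2), the statistics $Q_j$, $j\notin A^*$, are independent and uniform on $(0,1)$. This holds conditionally on $(W,\y,\X_{A^*})$ under (C1), and conditionally on $(W,\eta_{A^*})$ under (C2).
\end{theorem}

The proof is in Section \ref{pf:law}. For correlated designs the $Q_j$ need not increase along the path. To make statements about the ranking itself, we add up the hazards that the variables have accumulated:
\[
\Lambda(\lambda)=-\sum_{j=1}^p\log\big(1-\min\{Q_j,F_j(\lambda)\}\big).
\]
Let $\Lambda_0(\lambda)\le\Lambda(\lambda)$ be the same sum over the noise variables only.

\begin{theorem}\label{thm:fdr}
Assume (C1) or (C2). For every $v>-1$, the process $(1+v)^{V(\lambda)}e^{-v\Lambda_0(\lambda)}$ is a martingale with mean one as $\lambda$ decreases. For all $\nu>0$ and $x>0$,
\begin{equation}\label{band}
P\big(V(\lambda)\le(1+x)\{\nu+\Lambda(\lambda)\}\text{ for all }\lambda>0\big)\ge1-e^{-2\nu x}.
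\end{equation}
For $0<\alpha<1$, the rule that selects the first
\begin{equation}\label{rule}
\hat k=\max\Big\{k:\Big(1+\frac1{2\nu}\Big)\frac{\nu+\Lambda(\lambda_k)}{k}\le\alpha\Big\}
\end{equation}
variables, with $\max\emptyset=0$, has false discovery rate at most $\alpha$. This remains true if $\Lambda(\lambda_k)$ in (\ref{rule}) is replaced by $E\{\Lambda(\lambda_k)\mid\X,\y\}$.
\end{theorem}

The proof is in Section \ref{pf:fdr}. A false discovery here is a selected variable outside $A^*$, wherever it sits on the path. The last assertion removes the auxiliary randomness from the rule. Every variable in the support of $\hat\be(\lambda)$ has entered by $\lambda$. Hence (\ref{band}) also bounds the false selections of a Lasso tuned by cross-validation or in any other way.

When all dummies have the same law, the $F_j$ equal a common function $F$, and the Q statistics of the path are $q_k=F(\lambda_k)$.

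\begin{corollary}\label{cor:order}
Assume (C1), where all $\mu_j$ equal one distribution that has a density. Let $a_1<a_2<\cdots$ be the positions of the noise variables on the path. Then $q_{a_1},q_{a_2},\dots$ are the smallest, second smallest, \dots\ of $p-s$ independent uniform variables. Moreover, for every $M>0$,
\begin{equation}\label{ratio}
E\sup_{\lambda:\,(p-s)F(\lambda)\ge M}\Big(\frac{V(\lambda)}{(p-s)F(\lambda)}-1\Big)^2\le\frac4M.
\end{equation}
\end{corollary}

In particular, the indistinguishable region begins when $F$ reaches a $\mathrm{Beta}(1,p-s)$ variable. Corollary \ref{cor:order} also gives the QVS construction, which follows \citet{MR06}, a finite-sample meaning. Suppose that, with probability $1-\alpha$, the number of $p$ independent uniforms in $[0,t]$ is at most $b(t)$ for every $t$. Then $\max_k\{k-b(q_k)\}$ is a lower confidence bound of level $1-\alpha$ for the number of relevant variables on the path. Finally, $\Lambda\le-p\log(1-F)$. So if $s=o(p)$, (\ref{ratio}) shows that $\Lambda\le(1+o_p(1))V$ uniformly over ranges with $1/p\ll F\ll1$. In such ranges, (\ref{rule}) loses nothing to first order when $1\ll\nu\ll pF$.

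The value $F(\lambda)$ depends on the whole path above $\lambda$. For Gaussian dummies it is nevertheless almost determined by the single number
\[
z(\lambda)=\lambda/\|r(\lambda)\|.
\]
Note that $2\bP(z(\lambda_k))$ is the $p$-value for the correlation between the entering column and the current residual, computed as if the residual had been fixed in advance.

\begin{theorem}\label{thm:two}
Let the dummies be $N(0,\I)$ vectors. For every $\X$, every $\y\ne0$ and every $\lambda>0$,
\[
2\bP(z(\lambda))\le F(\lambda)\le4\bP(z(\lambda)).
\]
Neither constant can be improved.
\end{theorem}

The proof is in Section \ref{pf:two}. For a standard Gaussian design, the doubled unadjusted $p$-values of the noise variables therefore dominate independent uniforms. Also, (\ref{band}) and (\ref{rule}) can be used with $-p\log\{1-4\bP(z(\lambda))\}_+$ in place of $\Lambda(\lambda)$, which needs no simulation and no estimate of $\sigma$.

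We now turn to the other end of the indistinguishable region. Let $\X$ have independent $N(0,1)$ entries, and assume (\ref{model}) with $\sigma\ge0$ and $n>s$. In a non-orthogonal design a relevant variable can leave the model or enter with the wrong sign, so we define
\[
\lambda_*=\sup\{\lambda:\hat\beta_j(\lambda)\beta_j^*>0\text{ for all }j\in A^*\},\qquad m_1=s+V(\lambda_*),
\]
with $\lambda_*=0$ and $m_1=\infty$ if the set is empty. If every relevant variable enters with the right sign and stays, $m_1$ is the position of the last one. For $u>0$, put
\[
\tau(u)=\sqrt{\frac{\sigma^2+su^2}{n-s}},\qquad
\pi(u)=\prod_{j\in A^*}\Phi\Big(\frac{|\beta_j^*|-u}{\tau(u)}\Big),\qquad
\kappa(u)=2(p-s)\,\bP\Big(\frac{u}{\tau(u)}\Big).
\]

\begin{theorem}\label{thm:m1}
Let $p\to\infty$. Suppose that $\pi(\bar u)=1/e$ for some $\bar u>0$ and that, for a constant $c>0$,
\begin{equation}\label{range}
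p^c\le s\le p/2,\qquad p^c\le\kappa(\bar u)\le p^{-c}\min(p,\sqrt{ns}).
\end{equation}
Then $u_*=\lambda_*/(n-s)$ satisfies
\begin{itemize}
\item[(i)] $\sup_{u>0}|P(u_*\ge u)-\pi(u)|\to0$;
\item[(ii)] $1-o_p(1)\le(m_1-s)/\kappa(u_*)\le2+o_p(1)$;
\item[(iii)] $(m_1-s)/\kappa(u_*)\to1$ in probability, if in addition $\sigma^2\ge cs\bar u^2$.
\end{itemize}
\end{theorem}

The proof is in Section \ref{pf:m1}. For equal effect sizes the answer is explicit.

\begin{corollary}\label{cor:m1}
Let $|\beta_j^*|=b$ for $j\in A^*$, and let $s=p^{\vartheta+o(1)}$ with $0<\vartheta<1$. Suppose that $2s\log p/n\to\rho_1$ and $2\sigma^2\log p/(nb^2)\to\rho_2$, and that
\[
\rho_1\zeta^2+\rho_2(\zeta+\sqrt\vartheta)^2=1
\]
has a solution $\zeta\in(\sqrt{1-\vartheta},1)$. Then $m_1-s=p^{1-\zeta^2+o_p(1)}$. If $\rho_2>0$, then
\[
\frac{m_1-s}{\kappa(\bar u)}\overset{d}{\to}\mathcal{E}^{-\varrho},\qquad
\varrho=\frac{\zeta}{\sqrt\vartheta}\cdot\frac{\rho_2(\zeta+\sqrt\vartheta)}{\rho_1\zeta+\rho_2(\zeta+\sqrt\vartheta)},
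\]
where $\mathcal{E}$ is a standard exponential variable.
\end{corollary}

The exponent $1-\zeta^2$ vanishes at the known thresholds for exact recovery. These are $n=2s\log p$ when $\rho_2=0$ \citep{Wain09}, and $nb^2=2\sigma^2(1+\sqrt\vartheta)^2\log p$ when $\rho_1=0$ \citep{Gen12}. Corollary \ref{cor:m1} says how many noise variables must be accepted below them. It complements \citet{Su18}, who found $\log m_0$ to first order for denser signals.

\section{Conclusion and Discussion}

On the scale of (\ref{Q}), the noise variables enter the Lasso path as an independent uniform sample. The relevant variables change how this scale relates to $\lambda$, but that relation is observed. Error control on the original path is therefore possible inside the indistinguishable region.

The results have several limits. We have replaced the covariance statistic, and we do not derive its law for general designs. Fixed designs with $p>n$ are not covered. For correlated designs, Theorems \ref{thm:law} and \ref{thm:fdr} give validity, but we have proved no guarantee of power, and we expect little power when strong collinearity forces $D$ to be small. Theorem \ref{thm:m1} excludes linear sparsity, although Theorems \ref{thm:law}--\ref{thm:two} apply there. A numerical comparison with knockoffs remains to be made.

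\section{Appendix}

\subsection{Proof of Theorem \ref{thm:law}.}\label{pf:law}

Put $\xi_j=X_j$ under (C1) and $\xi_j=\eta_j$ under (C2). We condition throughout on the variables named in the theorem. The $\xi_j$, $j\notin A^*$, are then independent with laws $\mu_j$.

For $B\supset A^*$, let $f^B(\lambda)$ be the fitted vector of the Lasso that uses only the columns in $B$. It is unique, continuous in $\lambda$, and zero for large $\lambda$. It is a function of $(\xi_j)_{j\in B}$; under (C2) this is because it depends on $\y$ only through $\X_B^\top\y=W_B+\eta_B$. For a possible value $x$ of $\xi_j$, define
\[
c_j^B(\lambda,x)=\begin{cases}x^\top\{\y-f^B(\lambda)\}&\text{under (C1)},\\ W_j+x-X_j^\top f^B(\lambda)&\text{under (C2)},\end{cases}
\]
and $\ell_j^B(x)=\sup\{\lambda>0:|c_j^B(\lambda,x)|\ge\lambda\}$. We omit $B$ when it contains all variables. Thus $\ell_j=\ell_j(\xi_j)$, and $\tilde\ell_j=\ell_j(x)$ with $x\sim\mu_j$.

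Fix $\lambda>0$. Suppose that $\ell_j^B(\xi_j)\le\lambda$ for all $j\notin B$. Above $\lambda$, the restricted solution then satisfies the optimality conditions of the full problem. Suppose instead that $\ell_j\le\lambda$ for all $j\notin B$. Above $\lambda$, the full solution is then supported on $B$. In either case $f=f^B$ on $[\lambda,\infty)$ by continuity. Consequently, for all $j$ and $x$,
\begin{equation}\label{local}
\ell_j(x)\ge\lambda\iff\ell_j^B(x)\ge\lambda,\quad\text{and in that case }\ell_j(x)=\ell_j^B(x).
\end{equation}

We prove the following claim by induction on the number of indices outside $B$. The theorem is the case $B=A^*$.

\medskip\noindent
\emph{Claim. Fix $B\supset A^*$ and the values $(\xi_j)_{j\in B}$. Let $\xi_j$, $j\notin B$, be independent with arbitrary laws $\mu_j$, and compute $Q_j$ from the full path with these laws. Then $Q_j$, $j\notin B$, are independent and uniform.}

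\medskip
There is nothing to prove if no index is outside $B$. Otherwise, for $j\notin B$, put $\ell_j^0=\ell_j^B(\xi_j)$ and
\[
Q_j^0=\mu_j\{x:\ell_j^B(x)>\ell_j^0\}+U_j\,\mu_j\{x:\ell_j^B(x)=\ell_j^0\}.
\]
The functions $\ell_j^B(\cdot)$ are not random. By the randomized probability integral transform, the $Q_j^0$ are independent and uniform. We show that $Q$ and $Q^0$ have the same law.

Let $T=\max_{j\notin B}\ell_j^0$, and let $J$ be the set of indices that attain the maximum. If $T=0$, then (\ref{local}) holds for every $\lambda>0$, so $Q=Q^0$. If $T>0$, then (\ref{local}) holds at $\lambda=T$, so $Q_j=Q_j^0$ for $j\in J$.

Now condition on $J$ and $(\xi_j,U_j)_{j\in J}$. This fixes $T$ and the $Q_j^0$, $j\in J$. The only information about each remaining $\xi_j$ is that $\ell_j^B(\xi_j)<T$. These variables are therefore independent, with laws
\[
\mu_j'=\mu_j(\,\cdot\mid\ell_j^B<T).
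\]
Put $\phi_j=\mu_j(\ell_j^B\ge T)$, which is less than one almost surely. By (\ref{local}), the sets $\{x:\ell_j(x)\ge T\}$ and $\{x:\ell_j^B(x)\ge T\}$ coincide, and both $\ell_j$ and $\ell_j^0$ are below $T$. Hence
\begin{equation}\label{split}
Q_j=\phi_j+(1-\phi_j)Q_j',\qquad Q_j^0=\phi_j+(1-\phi_j)Q_j^{0\prime},\qquad j\notin B\cup J,
\end{equation}
where a prime means that the statistic is computed with $\mu_j'$. The $Q_j^{0\prime}$ are conditionally independent and uniform by the probability integral transform. So are the $Q_j'$, by the induction hypothesis for $B\cup J$ and the laws $\mu_j'$. Thus $Q$ and $Q^0$ have the same conditional law, and hence the same law. \qed

\subsection{Proof of Theorem \ref{thm:fdr}.}\label{pf:fdr}

Keep the conditioning of Section \ref{pf:law}. Let $B_\lambda=A^*\cup\{j:\ell_j\ge\lambda\}$, and let $\mathcal F_\lambda$ be generated by $B_\lambda$ and $(\xi_j,U_j)_{j\in B_\lambda}$. By (\ref{local}),
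\[
\{B_\lambda=B\}=\bigcap_{j\in B\setminus A^*}\{\ell_j^B(\xi_j)\ge\lambda\}\ \cap\ \bigcap_{j\notin B}\{\ell_j^B(\xi_j)<\lambda\},
\]
and on this event $f=f^B$ on $[\lambda,\infty)$. So $\mathcal F_\lambda$ determines the path on $[\lambda,\infty)$, all $F_j(\lambda)$, and the $Q_j$ of the variables that have entered. It increases as $\lambda$ decreases.

Given $\mathcal F_\lambda$, on the event $\{B_\lambda=B\}$, the $\xi_j$ with $j\notin B$ are independent with laws $\mu_j(\,\cdot\mid\ell_j^B<\lambda)$. By the claim and the decomposition in (\ref{split}), the ratios $(1-Q_j)/\{1-F_j(\lambda)\}$, $j\notin B_\lambda$, are conditionally independent and uniform. Also, $Q_j\le F_j(\lambda)$ if $\ell_j\ge\lambda$, and $Q_j\ge F_j(\lambda)$ otherwise. Since $(1+v)U^v$ has mean one for uniform $U$,
\[
E\Big\{\prod_{j\notin A^*}(1+v)(1-Q_j)^v\,\Big|\,\mathcal F_\lambda\Big\}=(1+v)^{V(\lambda)}e^{-v\Lambda_0(\lambda)}=:M(\lambda).
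\]
Thus $M$ is a nonnegative martingale with mean one. It is right-continuous in $1/\lambda$.

We next use a line-crossing argument, as in \citet{KR20}. Take $v=2x$, so that $(1+x)\log(1+v)\ge v$. If $V(\lambda)>(1+x)\{\nu+\Lambda(\lambda)\}$, then
\[
\log M(\lambda)\ge v\{\nu+\Lambda(\lambda)\}-v\Lambda_0(\lambda)\ge2\nu x.
\]
The maximal inequality for nonnegative martingales gives (\ref{band}). Integrating over $x$ shows that $Y=\sup_\lambda V(\lambda)/\{\nu+\Lambda(\lambda)\}$ has $EY\le1+1/(2\nu)$.

If $\hat k\ge1$, the false discovery proportion of (\ref{rule}) is at most $V(\lambda_{\hat k})/\hat k\le\alpha Y/\{1+1/(2\nu)\}$. Its mean is therefore at most $\alpha$. Finally, $V(\lambda_k)$ is a function of $(\X,\y)$, so Jensen's inequality gives
\[
\frac{V(\lambda_k)}{\nu+E\{\Lambda(\lambda_k)\mid\X,\y\}}\le E(Y\mid\X,\y)\quad\text{for all }k.
\]
The same argument proves the last assertion. \qed

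\subsection{Proof of Corollary \ref{cor:order}.}

For $\lambda>0$, the set $\{x:\ell_j(x)=\lambda\}$ lies in the level set at one of the seminorm $\sup_{\lambda'\ge\lambda}|x^\top r(\lambda')|/\lambda'$. It therefore has Lebesgue measure zero. Hence $Q_{j_k}=q_k$, which is nondecreasing in $k$. A variable that never enters has $Q_j\ge q_k$ for every $k$. The first assertion now follows from Theorem \ref{thm:law}.

Let $R(t)=\#\{j\notin A^*:Q_j\le t\}$. Then $R(F(\lambda)-)\le V(\lambda)\le R(F(\lambda))$. The process $R(t)/\{(p-s)t\}$ is a reverse martingale with mean one, and its variance at $t=M/(p-s)$ is at most $1/M$. Doob's $L^2$ inequality gives (\ref{ratio}). \qed

\subsection{Proof of Theorem \ref{thm:two}.}\label{pf:two}

Put $\theta(t)=t\,r(1/t)$ and $\theta(0)=0$. By the optimality conditions, $\theta(t)$ is the projection of $t\y$ onto $\{\theta:\|\X^\top\theta\|_\infty\le1\}$. Moreover,
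\[
F(1/t)=P\Big(\sup_{t'\le t}|x^\top\theta(t')|\ge1\Big)\quad\text{for }x\sim N(0,\I),\qquad z(1/t)=1/\|\theta(t)\|.
\]
Taking $t'=t$ gives the lower bound, which is an equality for $\lambda\ge\lambda_1$.

We use properties of projections that are familiar from safe screening \citep{WWY15}. Let $t'<t$ and $\Delta=\theta(t)-\theta(t')$. Then $\langle t'\y-\theta(t'),\Delta\rangle\le0$ and $(t-t')\langle\y,\Delta\rangle\ge\|\Delta\|^2$. Hence
\begin{equation}\label{mono}
\langle\theta(t'),\Delta\rangle\ge\frac{t'}{t-t'}\|\Delta\|^2\ge0.
\end{equation}
In particular, $\|\theta(t)\|$ is nondecreasing and $\langle\theta(t'),\theta(t)\rangle\ge\|\theta(t')\|^2$.

Let $\mathbb B$ be a standard Brownian motion. The Gaussian process $x^\top\theta(t)$ has the same variances as $\mathbb B(\|\theta(t)\|^2)$, and its covariances are at least as large. By the inequality of \citet{Sle62}, its supremum is stochastically smaller. The reflection principle gives
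\[
P\Big(\sup_{t'\le t}x^\top\theta(t')\ge1\Big)\le2\bP(1/\|\theta(t)\|),
\]
and the upper bound follows by symmetry. Brownian motion plays a related role for orthogonal matching pursuit in \citet{FR12}.

For sharpness, fix $z>0$, and take $\X=z\sqrt n\,\I$ and $y_j=\omega^{-j}$. Then $\theta_j(t)=\min\{t\omega^{-j},1/(z\sqrt n)\}$. As $\omega\to\infty$, we have $x^\top\theta(\omega^{k+1/2})\to(x_1+\dots+x_k)/(z\sqrt n)$ for each $k\le n$. At $\lambda=\omega^{-n-1/2}$, we have $z(\lambda)=z$ for large $\omega$. Let $\omega\to\infty$ and then $n\to\infty$. By Donsker's theorem, the lower limit of $F(\lambda)$ is at least
\[
P\Big(\sup_{[0,1]}|\mathbb B|>z\Big)\ge4\bP(z)-4\bP(3z).
\]
Since $z$ can be arbitrarily large, the constant $4$ cannot be reduced. \qed

\subsection{Proof of Theorem \ref{thm:m1}.}\label{pf:m1}

Write $S=A^*$, $\mathcal N=S^c$, $n_0=n-s$, $L=\sqrt{\log p}$ and $z_0(u)=u/\tau(u)$. By symmetry we may assume $\be_S^*>0$. Inequalities between vectors are coordinatewise. The letter $C$ denotes constants that depend only on $c$, and ``with high probability'' means with probability tending to one.

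Both $\tau$ and $z_0$ are nondecreasing. Hence $\pi$ is nonincreasing, and $z_0(xu)$ lies between $z_0(u)$ and $xz_0(u)$. By (\ref{range}), $L/C\le z_0(\bar u)\le\sqrt2L$. It follows that $s/n_0\le z_0(\bar u)^{-2}=O(L^{-2})$. We also have
\begin{equation}\label{window}
\pi(x\bar u)\to1\ \text{ for fixed }x<1,\qquad\pi(x\bar u)\to0\ \text{ for fixed }x>1.
\end{equation}
To see this, suppose that $u\ge\bar u$ and that $\pi(u)$ is bounded away from zero. The numbers $(\beta_j^*-u)/\tau(u)$ are then bounded below, and the sum of their normal tails is bounded. Replacing $u$ by $xu$ with $x<1$ raises each number by at least $(1-x)z_0(u)\to\infty$. By log-concavity of $\bP$, the sum of the tails tends to zero, so $\pi(xu)\to1$. This proves the first limit. The second follows by contradiction, because $\pi(\bar u)=1/e$.

Set
\[
\delta=c/10,\qquad u_-=(1-\delta)\bar u,\qquad t_0=1/(n_0u_-),\qquad K=\lceil p^{-c/2}\sqrt{ns}\,\rceil.
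\]
Let $\X_S^+=(\X_S^\top\X_S)^{-1}\X_S^\top$, $\Pi=\X_S\X_S^+$ and $\Pi^\perp=\I-\Pi$. Let $\theta_S=\X_S(\X_S^\top\X_S)^{-1}\one$.

\medskip\noindent
\emph{Step 1: the fit without noise variables.} Define the affine function
\[
h(u)=\be_S^*+\X_S^+(\ep-n_0u\,\theta_S).
\]
For any deterministic sequence $u\ge u_-$, we claim that $h(u)$ can be coupled with independent standard normal variables $g_j$ so that
\begin{equation}\label{gauss}
\max_{j\in S}|h_j(u)-\beta_j^*+u-\tau(u)g_j|=O_p(s^{-1/2})\,u.
\end{equation}
Let the columns of $O$ be an orthonormal basis of $\one^\perp$ in $\mathbb R^s$. Put $x_1=\X_S\one/\sqrt s$ and $\X_2=\X_SO$, and let $\tilde x$ be the residual of $x_1$ on $\X_2$. The normal equations give
\[
h(u)-\be_S^*=\frac{a\one}{\sqrt s}+O\X_2^+(\ep-ax_1),\qquad
a=\frac{\tilde x^\top\ep-n_0u\sqrt s}{\|\tilde x\|^2}.
\]
Since $\|\tilde x\|^2\sim\chi^2_{n_0+1}$ and $\sigma/\sqrt{n_0}\le\tau(u)=O(u/L)$, we have $a=-\sqrt s\,u\{1+O_p(s^{-1/2})\}$.

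Given $\X_2$, the number $a$ depends only on the components of $\ep$ and $x_1$ orthogonal to $\X_2$. Hence $\X_2^+(\ep-ax_1)/\sqrt{\sigma^2+a^2}$ is conditionally $N(0,(\X_2^\top\X_2)^{-1})$. Unconditionally, it has the law of a standard normal vector divided by an independent $\chi_{n_0+2}$ variable. Its image under $O$ can thus be written $(g-\bar g\one)/\chi_{n_0+2}$, where $\bar g$ is the mean of the $g_j$. This proves (\ref{gauss}), because $\tau(u)\max_j|g_j|=O_p(u)$. The case $\sigma=0$ of the same calculation gives
\begin{equation}\label{inv}
\|\X_S^+\theta_S\|_\infty=O_p(1/n).
\end{equation}

\medskip\noindent
\emph{Step 2: a linearized problem.} In the Lasso objective, replace $\|\be_S\|_1$ by $\one^\top\be_S$. Put $t=1/\lambda$ and $\be_{\mathcal N}=\lambda\gamma$. Minimizing over $\be_S$ leaves, up to a positive factor and an additive constant,
\begin{equation}\label{reduced}
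\tfrac12\gamma^\top H\gamma-\psi(t)^\top\gamma+\|\gamma\|_1,
\end{equation}
where $H=\X_{\mathcal N}^\top\Pi^\perp\X_{\mathcal N}$, $\psi(t)=\X_{\mathcal N}^\top\theta^o(t)$ and $\theta^o(t)=\theta_S+t\Pi^\perp\ep$. Since $s/\|\theta_S\|^2\sim\chi^2_{n_0+1}$,
\begin{equation}\label{norm}
\|\theta^o(1/(n_0u))\|=\{1+O_p(n^{-1/2})\}/z_0(u)\quad\text{uniformly in }u.
\end{equation}

Given $(\X_S,\ep)$, the entries of $\psi(t)$ are independent $N(0,\|\theta^o(t)\|^2)$ variables, and they are affine in $t$. Consider the endpoints $t=0$ and $t=t_0$. At each, the conditionally expected number of entries above $1-\delta$ in absolute value is at most $\kappa(\bar u)p^{4\delta+o_p(1)}=o_p(K)$. So with high probability, for all $t\le t_0$,
\[
\|\psi(t)\|_\infty\le C,\qquad\#\{j:|\psi_j(t)|>1-\delta\}\le K.
\]
The singular values of an $n_0\times k$ standard Gaussian matrix lie within $\sqrt k+x$ of $\sqrt{n_0}$ with probability at least $1-2e^{-x^2/2}$ \citep{DS01}. Since $K\log p=o(n)$, a union bound shows that with high probability $\|H_{JJ}/n_0-\I\|=o(1)$ uniformly over $|J|\le4K$. We work on these events.

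Let $\gamma=\gamma(t)$ minimize (\ref{reduced}) among vectors with at most $2K$ nonzero entries, and let $J$ be its support. On $J$ we have $(H\gamma)_j=\psi_j-\mathrm{sign}(\gamma_j)$. Hence
\[
\gamma^\top H\gamma\le\sum_j(|\psi_j|-1)_+|\gamma_j|\le C\sqrt K\|\gamma\|,
\]
and so $\|\gamma\|\le C\sqrt K/n$. If $j\in J$ and $|\psi_j|\le1-\delta$, then $|(H\gamma)_j-n_0\gamma_j|\ge\delta$. There are only $o(n^2\|\gamma\|^2)=o(K)$ such indices, so $|J|<2K$. Thus $\gamma$ is optimal along every coordinate. As the penalty is separable, it is a global minimizer of (\ref{reduced}).

For two such minimizers, monotonicity of the subdifferential gives $(\gamma-\gamma')^\top H(\gamma-\gamma')\le(\psi-\psi')^\top(\gamma-\gamma')$. It follows that $\gamma(t)$ is uniquely defined and that
\begin{equation}\label{gamma}
\|\gamma(t)\|\le\frac{C\sqrt K}{n},\qquad\|\gamma(t)-\gamma(t')\|\le\frac{C\sqrt K}{n}\,\frac{|t-t'|}{t_0},\qquad t,t'\in[0,t_0].
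\end{equation}

For $\lambda=n_0u$ with $u\ge u_-$, the linearized problem therefore has the solution
\[
\tilde\be_{\mathcal N}=\lambda\gamma(1/\lambda),\qquad\tilde\be_S=h(u)-\lambda\X_S^+\X_{\mathcal N}\gamma(1/\lambda).
\]
The linearized objective is at most the Lasso objective, with equality when $\be_S\ge0$. Almost surely the Lasso solution is unique for all $\lambda$ \citep{Tib13}. So $\tilde\be_S\ge0$ implies $\hat\be=\tilde\be$. Conversely, if $\hat\be_S>0$, then $\hat\be$ is a local and hence a global minimizer of the linearized objective. Points near $\hat\be$ on the segment to $\tilde\be$ are then Lasso solutions, and again $\hat\be=\tilde\be$.

\medskip\noindent
\emph{Step 3: the noise variables barely move the relevant coefficients.} Put $e=\theta_S/\|\theta_S\|$, and split
\[
\X_S^+\X_{\mathcal N}\gamma(t)=\X_S^+e\,e^\top\X_{\mathcal N}\gamma(t)+\X_S^+(\Pi-ee^\top)\X_{\mathcal N}\gamma(t).
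\]
By (\ref{inv}), $\|\X_S^+e\|_\infty=O_p(1/\sqrt{ns})$. Also $\|\X_{\mathcal N}^\top e\|_\infty=O_p(L)$ and $\|\gamma(t)\|_1\le CK/n$. The first term is therefore $O_p(Lp^{-c/2}/n)$ in the maximum norm, uniformly in $t\le t_0$.

For the second term, condition on $(\X_S,\ep,\Pi^\perp\X_{\mathcal N},e^\top\X_{\mathcal N})$. These determine $\gamma(\cdot)$ and the events of Step 2. Each row $w^\top$ of $\X_S^+(\Pi-ee^\top)\X_{\mathcal N}$ is still a centered isotropic Gaussian vector. Its entries have standard deviation at most $\|\X_S^+\|$, which is at most $2/\sqrt n$ with high probability. We have
\[
\sup_{t\le t_0}|w^\top\gamma(t)|\le|w^\top\gamma(0)|+\int_0^{t_0}|w^\top\dot\gamma(t)|\,dt.
\]
By (\ref{gamma}), the right side has mean at most $C\sqrt K/n^{3/2}$. The same bound holds for its Lipschitz constant as a function of the standardized row. By Gaussian concentration and a union bound over the rows, the second term is $O_p(Lp^{-c/4}/n)$. So with $\delta_p=p^{-c/5}$, with high probability,
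\begin{equation}\label{pert}
\|\tilde\be_S(n_0u)-h(u)\|_\infty\le\delta_pu\quad\text{for all }u\ge u_-.
\end{equation}

\medskip\noindent
\emph{Step 4: proof of (i).} Nazarov's inequality \citep{CCK17} states that
\[
P(g\le v+x\one)-P(g\le v)\le x(\sqrt{2\log s}+2)\qquad\text{for all }v\in\mathbb R^s,\ x>0.
\]
Combine it with (\ref{gauss}) and $\delta_pL^2\to0$. Both $P(h(u)>\delta_pu\one)$ and $P(h(u)\ge-\delta_pu\one)$ then equal $\pi(u)+o(1)$, uniformly over $u\in[u_-,2\bar u]$. By (\ref{window}), $h(u_-)>\delta_pu_-\one$ with high probability. We work on this event and on (\ref{pert}), so that $u_*>u_-$ by Step 2.

If $h(u)>\delta_pu\one$, then $u_*\ge u$ by Step 2. Conversely, suppose that $u_*\ge u$. By continuity $\tilde\be_S(\lambda_*)\ge0$. The affine function $u'\mapsto h(u')+\delta_pu'\one$ is thus nonnegative at $u_-$ and at $u_*$, and hence at $u$. This proves (i) on $[u_-,2\bar u]$. Monotonicity and (\ref{window}) extend it to all $u$, and they also show that $u_*/\bar u\to1$ in probability.

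\medskip\noindent
\emph{Step 5: proof of (ii).} Put $t_*=1/\lambda_*$ and $z_*=z(\lambda_*)$. At $\lambda_*$ we have $\hat\be=\tilde\be$. In the notation of Section \ref{pf:two}, this gives
\[
\theta(t_*)=\theta^o(t_*)-\Pi^\perp\X_{\mathcal N}\gamma(t_*).
\]
The last term has norm at most $C\sqrt{K/n}=O(p^{-c/4})$. By (\ref{norm}), $z_*=z_0(u_*)+o_p(1/L)$, and therefore
\[
2(p-s)\bP(z_*)=\{1+o_p(1)\}\kappa(u_*),\qquad\kappa(u_*)=\kappa(\bar u)p^{o_p(1)}\to\infty.
\]
By Theorem \ref{thm:two}, $(p-s)F(\lambda_*)\to\infty$ in probability. The bound (\ref{ratio}) is uniform in $\lambda$, so it applies at the random point $\lambda_*$ and gives
\begin{equation}\label{count}
m_1-s=\{1+o_p(1)\}(p-s)F(\lambda_*).
\end{equation}
Theorem \ref{thm:two} now gives (ii).

\medskip\noindent
\emph{Step 6: proof of (iii).} By (\ref{count}), it suffices to show that $F(\lambda_*)\le\{2+o_p(1)\}\bP(z_*)$. Put $\omega=L^{-3/2}$ and $t_1=(1-\omega)t_*$. We bound separately the probabilities that a dummy enters before $t_1$ and during $[t_1,t_*]$.

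Let $\Pi_*$ project onto the orthogonal complement of all columns that have entered by $\lambda_*$. By (ii), with high probability these are the columns of $\X_S$ and at most $K$ others. By a union bound over chi-squared variables, the projection of $\ep$ on every such span has squared norm at most $C\sigma^2(s+K\log p)$ with high probability. Hence $\|\Pi_*\ep\|^2\ge n\sigma^2/2$.

For $t\le t_*$ we have $\Pi_*\theta(t)=t\Pi_*\ep$, so $\|\theta(t_*)-\theta(t_1)\|\ge\omega t_*\|\Pi_*\ep\|$. By (\ref{mono}) and the assumption $\sigma^2\ge cs\bar u^2$,
\[
\|\theta(t_*)\|^2-\|\theta(t_1)\|^2\ge(1-\omega)\,\omega\,t_*^2n\sigma^2\ge\omega/(Cz_*^2).
\]
Therefore $z(1/t_1)^2-z_*^2\ge\omega z_*^2/C\to\infty$, and Theorem \ref{thm:two} gives $F(1/t_1)=o_p(\bP(z_*))$.

For the remaining interval, note that $t'\y-\theta(t')$ lies in the normal cone at $\theta(t')$. So $\theta(t')$ is also the projection of $t\y+(1-t/t')\theta(t')$, and
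\[
\|\theta(t)-\theta(t')\|\le|1-t/t'|\,\|\theta(t')\|.
\]
The piecewise smooth curve $\theta(t)/\|\theta(t)\|$, $t_1\le t\le t_*$, thus has length at most $\log(t_*/t_1)\le2\omega$. For a curve $v(t)$ of length $\mathcal L$ on the unit sphere, the upcrossing bound \citep{Dav77} gives
\[
P\Big(\sup_t|x^\top v(t)|\ge z\Big)\le2\bP(z)+\mathcal Le^{-z^2/2}.
\]
Since $\|\theta(t)\|\le1/z_*$ for $t\le t_*$,
\[
F(\lambda_*)\le F(1/t_1)+2\bP(z_*)+2\omega e^{-z_*^2/2}.
\]
The last term is $o_p(\bP(z_*))$ because $\omega z_*\to0$. \qed

\subsection{Proof of Corollary \ref{cor:m1}.}

Put $z=u/\tau(u)$ and $w=(b-u)/\tau(u)$. Then $\pi(u)=\Phi(w)^s$, and the definition of $\tau$ becomes
\begin{equation}\label{ellipse}
sz^2+\sigma^2(z+w)^2/b^2=n-s.
\end{equation}
The solution of $\Phi(\bar w)^s=1/e$ satisfies $\bar w\sim\sqrt{2\vartheta\log p}$. For large $p$, (\ref{ellipse}) then has a positive root $\bar z\sim\zeta\sqrt{2\log p}$, and $\bar u=b\bar z/(\bar z+\bar w)$. Thus $\kappa(\bar u)=p^{1-\zeta^2+o(1)}$, and (\ref{range}) holds because $0<1-\zeta^2<\vartheta$. The first assertion follows from Theorem \ref{thm:m1}(ii) and $\kappa(u_*)=\kappa(\bar u)p^{o_p(1)}$.

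If $\rho_2>0$, then $\sigma^2/(sb^2)$ is bounded away from zero, so part (iii) applies. Let $(z_1,w_1)$ be the values of $(z,w)$ at $u_*$. By part (i), $s\bP(w_1)\overset{d}{\to}\mathcal E$, which means that $\bar w(w_1-\bar w)\overset{d}{\to}-\log\mathcal E$. Near $(\bar z,\bar w)$, the curve (\ref{ellipse}) has slope
\[
\frac{dz}{dw}\to-\frac{\rho_2(\zeta+\sqrt\vartheta)}{\rho_1\zeta+\rho_2(\zeta+\sqrt\vartheta)}.
\]
Hence $\log\{\kappa(u_*)/\kappa(\bar u)\}=-\bar z(z_1-\bar z)+o_p(1)\overset{d}{\to}-\varrho\log\mathcal E$. \qed

\begin{thebibliography}{99}
\small
\bibitem[Barber and Cand\`es(2015)]{BC15} Barber, R.F. and Cand\`es, E.J. (2015). Controlling the false discovery rate via knockoffs. \emph{Ann. Statist.} 43, 2055--2085.
\bibitem[Breheny(2019)]{Breh19} Breheny, P. (2019). Marginal false discovery rates for penalized regression models. \emph{Biostatistics} 20, 299--314.
\bibitem[Buja and Brown(2014)]{Buja14} Buja, A. and Brown, L. (2014). Discussion: ``A significance test for the lasso''. \emph{Ann. Statist.} 42, 509--517.
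\bibitem[Campi and Garatti(2018)]{CG18} Campi, M.C. and Garatti, S. (2018). Wait-and-judge scenario optimization. \emph{Math. Program.} 167, 155--189.
\bibitem[Cand\`es et~al.(2018)]{Cand18} Cand\`es, E., Fan, Y., Janson, L. and Lv, J. (2018). Panning for gold: model-X knockoffs for high dimensional controlled variable selection. \emph{J. R. Statist. Soc. B} 80, 551--577.
\bibitem[Chernozhukov et~al.(2017)]{CCK17} Chernozhukov, V., Chetverikov, D. and Kato, K. (2017). Detailed proof of Nazarov's inequality. arXiv:1711.10696.
\bibitem[Davidson and Szarek(2001)]{DS01} Davidson, K.R. and Szarek, S.J. (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol.~1, 317--366.
\bibitem[Davies(1977)]{Dav77} Davies, R.B. (1977). Hypothesis testing when a nuisance parameter is present only under the alternative. \emph{Biometrika} 64, 247--254.
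\bibitem[Drysdale et~al.(2019)]{Drys19} Drysdale, E., Peng, Y., Hanna, T.P., Nguyen, P. and Goldenberg, A. (2019). The false positive control Lasso. arXiv:1903.12584.
\bibitem[Fithian et~al.(2015)]{Fith15} Fithian, W., Taylor, J., Tibshirani, R. and Tibshirani, R.J. (2015). Selective sequential model selection. arXiv:1512.02565.
\bibitem[Fletcher and Rangan(2012)]{FR12} Fletcher, A.K. and Rangan, S. (2012). Orthogonal matching pursuit: a Brownian motion analysis. \emph{IEEE Trans. Signal Process.} 60, 1010--1021.
\bibitem[Fraser(1951)]{Fra51} Fraser, D.A.S. (1951). Sequentially determined statistically equivalent blocks. \emph{Ann. Math. Statist.} 22, 372--381.
\bibitem[Genovese et~al.(2012)]{Gen12} Genovese, C.R., Jin, J., Wasserman, L. and Yao, Z. (2012). A comparison of the lasso and marginal regression. \emph{J. Mach. Learn. Res.} 13, 2107--2143.
\bibitem[G'Sell et~al.(2016)]{Gsell16} G'Sell, M., Wager, S., Chouldechova, A. and Tibshirani, R. (2016). Sequential selection procedures and false discovery rate control. \emph{J. R. Statist. Soc. B} 78, 423--444.
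\bibitem[Jeng et~al.(2018)]{Jeng18} Jeng, X.J., Peng, H. and Lu, W. (2018). Post-Lasso inference for high-dimensional regression. arXiv:1806.06304.
\bibitem[Katsevich and Ramdas(2020)]{KR20} Katsevich, E. and Ramdas, A. (2020). Simultaneous high-probability bounds on the false discovery proportion in structured, regression and online settings. \emph{Ann. Statist.} 48, 3465--3487.
\bibitem[Koka et~al.(2026)]{Koka26} Koka, T., Machkour, J., Palomar, D.P. and Muma, M. (2026). Virtual dummies: enabling scalable FDR-controlled variable selection via sequential sampling of null features. arXiv:2604.07464.
\bibitem[Li and Fithian(2021)]{LF21} Li, X. and Fithian, W. (2021). Whiteout: when do fixed-X knockoffs fail? arXiv:2107.06388.
\bibitem[Lockhart et~al.(2014)]{Lock14} Lockhart, R., Taylor, J., Tibshirani, R.J. and Tibshirani, R. (2014). A significance test for the lasso. \emph{Ann. Statist.} 42, 413--468.
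\bibitem[Luo et~al.(2024)]{Luo24} Luo, Y., Fithian, W. and Lei, L. (2024). Estimating the false discovery rate of variable selection. arXiv:2408.07231.
\bibitem[Meinshausen and Rice(2006)]{MR06} Meinshausen, N. and Rice, J. (2006). Estimating the proportion of false null hypotheses among a large number of independently tested hypotheses. \emph{Ann. Statist.} 34, 373--393.
\bibitem[Slepian(1962)]{Sle62} Slepian, D. (1962). The one-sided barrier problem for Gaussian noise. \emph{Bell System Tech. J.} 41, 463--501.
\bibitem[Su(2018)]{Su18} Su, W.J. (2018). When is the first spurious variable selected by sequential regression procedures? \emph{Biometrika} 105, 517--527.
\bibitem[Su et~al.(2017)]{Su17} Su, W., Bogdan, M. and Cand\`es, E. (2017). False discoveries occur early on the Lasso path. \emph{Ann. Statist.} 45, 2133--2150.
\bibitem[Tibshirani(1996)]{Tib96} Tibshirani, R. (1996). Regression shrinkage and selection via the lasso. \emph{J. R. Statist. Soc. B} 58, 267--288.
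\bibitem[Tibshirani(2013)]{Tib13} Tibshirani, R.J. (2013). The lasso problem and uniqueness. \emph{Electron. J. Statist.} 7, 1456--1490.
\bibitem[Tibshirani et~al.(2016)]{TTLT16} Tibshirani, R.J., Taylor, J., Lockhart, R. and Tibshirani, R. (2016). Exact post-selection inference for sequential regression procedures. \emph{J. Amer. Statist. Assoc.} 111, 600--620.
\bibitem[Tukey(1947)]{Tuk47} Tukey, J.W. (1947). Non-parametric estimation II. Statistically equivalent blocks and tolerance regions: the continuous case. \emph{Ann. Math. Statist.} 18, 529--539.
\bibitem[Wainwright(2009)]{Wain09} Wainwright, M.J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). \emph{IEEE Trans. Inform. Theory} 55, 2183--2202.
\bibitem[Wang et~al.(2015)]{WWY15} Wang, J., Wonka, P. and Ye, J. (2015). Lasso screening rules via dual polytope projection. \emph{J. Mach. Learn. Res.} 16, 1063--1101.
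\bibitem[Wang and Michoel(2017)]{WM17} Wang, L. and Michoel, T. (2017). Controlling false discoveries in Bayesian gene networks with lasso regression p-values. arXiv:1701.07011.
\end{thebibliography}

\end{document}
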